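# Template Gaps for Entropy Objectives in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inductive invariant can certify that a memoryless strategy keeps the state distribution of a Markov decision process (MDP) at low entropy. We ask how much entropy such a certificate must concede when its size is limited. For two kinds of templates we determine the worst case over $n$-state MDPs, up to an additive $O(\log\log n)$. Unions of $k$ convex sets exceed the best peak entropy of a memoryless strategy by
$$\Big(1-\frac{\log k}{\log g(n)}\Big)\log\frac{n}{\log k}\qquad(3\le k\le g(n)),$$
where $g$ is Landau's function. Conjunctions of $m\ge3$ linear inequalities exceed the best convex certificate by $\max\{0,\log n-2\log\log m\}$. The upper bounds are existence results for invariants with real coefficients. They assume nothing about ergodicity, mixing time, transition probabilities or the warm-up period.

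## 1 Introduction

When an MDP describes a large population, the quantity to be controlled is the distribution of that population over the states. Akshay, Goyal, Neeraje and Srivastava [AGNS26] recently studied how to keep this distribution concentrated, in the sense that its entropy stays below a threshold. Their method searches for a memoryless strategy together with an inductive invariant made of $m$ linear inequalities. It then reports the largest entropy that the invariant permits.

The reported bound can be too large for two reasons. First, low-entropy distributions do not form a convex set, so a convex invariant contains mixtures that the system never visits. The usual remedy is to allow a union of several convex pieces. Second, even the best convex invariant may need far more than $m$ inequalities. The first effect is visible in the benchmarks of [AGNS26], whose authors suggest developing a theory of templates analogous to that of integrality gaps.

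In this paper we pose a quantitative question in that direction: *how does the entropy lost by a certificate decrease as its template grows?* Our contributions are as follows.

- We determine, up to $O(\log\log n)$, the worst-case loss of unions of $k$ convex sets against the optimal memoryless strategy (Theorem 1). For $k=\exp(n^\alpha)$, the loss is $(1-\alpha+o(1))\log n$ when $0<\alpha\le1/2$, and it is $o(1)$ when $\alpha>1/2$. The theorem also describes the window in which this drop occurs. The lower bound uses only permutations of the states, so within the error term no Markov chain is harder to certify than the worst permutation.
- We determine, to the same accuracy, the worst-case loss of $m$ inequalities against arbitrary convex invariants (Theorem 2). For $m=\exp(n^\alpha)$ and $0<\alpha\le1/2$, it is $(1-2\alpha+o(1))\log n$, so this curve has no jump. For every polynomial budget $m$, there are ergodic chains with polynomial mixing time on which a convex invariant certifies $O(\log\log n)$, while $m$ inequalities certify nothing below $\log n-2$.

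The main difficulty in the upper bounds is that a chain can be nearly periodic in different ways on many time scales. A small invariant cannot record all these phases. It must forget most of them and still be exactly inductive.

**Related Work.** The closest result is the sufficient condition in [AGNS26]: for an ergodic chain, $O(n)$ inequalities certify any threshold above the stationary entropy, after a warm-up that depends on the mixing time. We know of no earlier general bounds on either of our gaps. Affine distributional invariants were introduced in [ACMŽ23], with completeness relative to a given template. Krishna et al. [KLRT26] study games with discounted entropy rewards, and address determinacy and complexity.

In control theory, [JA19] studies finite descriptions of maximal invariant sets of ergodic chains, and [OK23] bounds the complexity of such sets for linear systems in terms of the dynamics. Monniaux [Mon26] shows that the existence of polyhedral invariants is undecidable for programs with linear arithmetic. Eventually periodic approximations of Markov chains appear in [AAGT15], where the onset depends on the rate of convergence.

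Our lower bounds use cycles of coprime lengths, a classical device for unary automata [Chr86]. One of them also reads the multipliers in Farkas' lemma as a new nonnegative system, as is done in positive realization theory [BF04]. The matrix estimates in Appendix B adapt the Blaschke product method for resolvents (see [Sze14]) and the theory of Ritt operators [Lyu99, NZ99].

Section 2 fixes notation and Section 3 states the problems and theorems. Section 4 proves the lower bounds, Section 5 proves the upper bounds, and Section 6 concludes. Three lemmas on stochastic matrices are proved in the appendices.

## 2 Preliminaries

Let $S$ be a set of $n\ge3$ states and $\Delta(S)$ the set of distributions on it. Distributions are row vectors, functions on $S$ are column vectors, and $\langle z,f\rangle=\sum_s z(s)f(s)$. We write $\mathbf 1_s$ for the indicator of $s$, and $\|\cdot\|$ for the supremum norm and its operator norm. Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to every coordinate. Logarithms are natural, and $H(z)=-\sum_s z(s)\log z(s)$. All implicit constants are absolute.

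An *instance* consists of an MDP on $S$, an initial distribution and a warm-up parameter $K$. A memoryless strategy, possibly randomized, induces a stochastic matrix $P$. We let $\mu_0$ be the distribution after the $K$ warm-up steps and put $\mu_t=\mu_0P^t$.

An *invariant* for the strategy is a set $I\subseteq\Delta(S)$ with $\mu_0\in I$ and $IP\subseteq I$. It *certifies* the bound $\sup_{z\in I}H(z)$. It has *$k$ pieces* if it is a union of at most $k$ convex sets. It is *affine of size $m$* if it is cut out of $\Delta(S)$ by at most $m$ non-strict linear inequalities with real coefficients.

Landau's function $g(n)$ is the largest least common multiple of positive integers with sum at most $n$. Its maximal prime power factors have sum at most $n$, and $\log g(n)\sim\sqrt{n\log n}$ [Lan03]. We also use the classical estimates of Chebyshev and Mertens on primes.

## 3 Template Gaps

For an instance, let $\mathrm{opt}$ be the infimum of $\sup_tH(\mu_t)$ over memoryless strategies. Let $\mathrm{dis}_k$ and $\mathrm{aff}_m$ be the infima of the certified bound over memoryless strategies and invariants that have $k$ pieces or are affine of size $m$, respectively. Put $\mathrm{conv}=\mathrm{dis}_1$. Then
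$$\mathrm{opt}\le\mathrm{dis}_k\le\mathrm{conv}\le\mathrm{aff}_m\le\log n .$$
The optimization problem in the algorithm of [AGNS26] has value $\mathrm{aff}_m$.

**Example.** Let a point mass travel around a deterministic cycle of length $n$. Then $\mathrm{opt}=0$. Every convex invariant contains the uniform distribution, so $\mathrm{conv}=\log n$.

The gridworlds of [AGNS26] behave similarly. No number of inequalities helps in such a case, so we measure affine templates against $\mathrm{conv}$.

**Problem (Template-Gap).** Determine the following suprema over instances with $n$ states:
$$\Gamma_\vee(n,k)=\sup(\mathrm{dis}_k-\mathrm{opt}),\qquad \Gamma_\wedge(n,m)=\sup(\mathrm{aff}_m-\mathrm{conv}).$$

**Theorem 1 (Unions of convex sets).** *Let $n,k\ge3$ and $\kappa=\min\{\log k,\log g(n)\}$. Then*
$$\Gamma_\vee(n,k)=\Big(1-\frac{\kappa}{\log g(n)}\Big)\log\frac n\kappa\ \pm\ O(\log\log n).$$
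*The upper bound holds with pieces that are polytopes given by $n^{O(1)}$ inequalities. Moreover, there is a constant $C$ such that $\Gamma_\vee(n,k)\le\varepsilon$ whenever $0<\varepsilon\le1$ and $k\ge g(n)(n/\varepsilon)^C$.*

**Theorem 2 (Affine invariants).** *Let $n,m\ge3$. Then*
$$\Gamma_\wedge(n,m)=\max\{0,\ \log n-2\log\log m\}\ \pm\ O(\log\log n).$$

**Remark.** A bound that holds for every induced chain passes to the infimum over strategies, and every Markov chain is an MDP. It therefore suffices to prove both theorems for Markov chains with $K=0$. In the displayed estimates we may also assume that $n$ is large.

## 4 Lower Bounds

### 4.1 Unions of convex sets

*Proof of the lower bound in Theorem 1.* Since $\Gamma_\vee\ge0$, we may assume $k\le g(n)$. Take disjoint deterministic cycles of pairwise coprime lengths $q_1,\dots,q_r$ with sum at most $n$, and make the other states absorbing. Place mass $1/r$ on one state of each cycle. Then $\mathrm{opt}=\log r$, and the orbit runs through all $N=\prod q_i$ tuples of positions.

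Some piece of a $k$-piece invariant contains at least $N/k$ tuples. Let $(X_1,\dots,X_r)$ be uniform on these tuples. Their barycenter lies in the piece and has entropy $\log r+\frac1r\sum_iH(X_i)$. By subadditivity of entropy,
$$\mathrm{dis}_k-\mathrm{opt}\ge(\log N-\kappa)/r. \tag{1}$$

If $\kappa\le\sqrt n/\log^2n$, take $r=\lceil\kappa\rceil$. The interval $(n/2r,n/r]$ contains $\Omega(n/(r\log n))$ primes, hence at least $r$. With these lengths, (1) gives $\log(n/\kappa)-O(1)$.

Otherwise $\log(n/\kappa)=\frac12\log n\pm O(\log\log n)$. Take the maximal prime power factors of $g(n)$ as the lengths. Then $r!\le g(n)\le n^r$, so
$$\frac{\log g(n)}r\ge\log r-1\ge\tfrac12\log n-O(\log\log n).$$
Substituting into (1) gives the claim. ∎

### 4.2 Affine invariants

We construct a chain that loses track of its phase before it can reach a high-entropy configuration. We then show that a small polytope cannot express this.

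Fix $m$ and an integer $y\ge2$ with $y^2\le n/2$. Below, $p$ ranges over the primes up to $y$. Put
$$N=\prod_p p,\qquad \sigma=\sum_p p\le y^2,\qquad w_p=\frac{\log p}{\log N}.$$
For each $p$, create a cycle of $p$ *levels*, indexed by $\mathbb Z/p$. Level $0$ has at least $1+\lfloor w_p(n-\sigma)\rfloor$ states, and every other level has one state. These requirements use at most $n$ states, and we choose the sizes to total exactly $n$.

Let $R$ be the chain that moves to a uniformly random state of the next level. For $t\in\mathbb Z$, let $\nu_t$ spread mass $w_p$ uniformly over level $t\bmod p$ of cycle $p$, for every $p$. Thus $\nu_tR=\nu_{t+1}$. Let $u$ be the average of $\nu_1,\dots,\nu_N$.

Set $D=10^6mn^8$ and $\lambda=1-1/D$. The chain $P$ follows $R$ with probability $\lambda$, and otherwise restarts from $u$. We take $\mu_0=\nu_1$, so that
$$\mu_t=u+\lambda^t(\nu_{t+1}-u).$$

**Proposition 3.** *Every affine invariant of size $m$ for this chain contains $u+(1-\frac1n)(\nu_0-u)$.*

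*Proof.* Let $E$ be the span of the vectors $\nu_t-u$. The invariant is closed, so it contains $u$. Counting the nonnegativity constraints, its intersection with $u+E$ is given by at most $m+n$ inequalities $\langle z-u,f\rangle\le b$, each with $b\ge0$.

Associate with such an inequality the function $\varphi(t)=\langle\nu_{t+1}-u,f\rangle$ on $\mathbb Z$. It satisfies $\lambda^t\varphi(t)\le b$ for $t\ge0$. It also has an expansion $\varphi(t)=\sum_\zeta\hat\varphi(\zeta)\zeta^t$ over the nontrivial $p$-th roots of unity, of which there are fewer than $n$ in total. For functions of this form, let $\|\varphi\|_2$ be the Euclidean norm of $\hat\varphi$. Then $\sup|\varphi|\le\sqrt n\|\varphi\|_2$, and the shift $(U\varphi)(t)=\varphi(t+1)$ is an isometry.

**Normalization.** For $0\le t<L=D/2$ we have $2b-\varphi(t)\ge0$. If $\zeta\ne\zeta'$ are among our frequencies or equal to $1$, the average of $(\zeta'/\zeta)^t$ over this range has modulus at most $n^2/(2L)$. Let $a=|\hat\varphi(\zeta)|$ be the largest modulus of a coefficient. The average of $(2b-\varphi(t))\zeta^{-t}$ is bounded in modulus by the average of $2b-\varphi(t)$. Hence
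$$a\le2b+(b+na)n^2/L,$$
which gives $a\le5b$. We discard the inequalities with $b=0$, which are trivial on $u+E$, and scale the others to $b=1$.

Let $\Psi$ consist of the resulting functions and $0$. It has at most $M=m+n+1$ elements, and each of them satisfies
$$\|\varphi\|_2\le5\sqrt n,\qquad \varphi(t)\le\lambda^{-t}\quad(t\ge0). \tag{2}$$
It suffices to prove that $\varphi(-1)\le1+1/n$ for all $\varphi\in\Psi$.

**A martingale.** By inductiveness and Farkas' lemma, $\lambda U\psi$ is a convex combination of elements of $\Psi$ for each $\psi\in\Psi$. So there is a Markov chain $(\psi_j)$ on $\Psi$ with $\psi_0=\varphi$ and $\mathbb E[\psi_{j+1}\mid\psi_j]=\lambda U\psi_j$. Then $Z_j=(\lambda U)^{-j}\psi_j$ is a martingale.

Put $J=40000n^6$. Since $(J+1)M/D\le1/(3n)$, we have $\lambda^{-(J+1)M}\le1+1/(2n)$. In particular $\|Z_{JM}\|_2\le10\sqrt n$. Martingale increments are orthogonal, so one of the $J$ consecutive blocks $[j_0,j_0+M]$ of $[0,JM]$ satisfies $\mathbb E\|Z_{j_0+M}-Z_{j_0}\|_2^2\le100n/J$. Let $W$ be the maximum of $\|Z_j-Z_{j_0}\|_2$ over this block. Doob's $L^2$ inequality gives $\mathbb EW\le20\sqrt{n/J}$.

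**A short period.** On every sample path, the block contains indices $i<j$ with $\psi_i=\psi_j$. With $d=j-i\le M$, we have $Z_i=(\lambda U)^dZ_j$, and so $\|(1-\lambda^dU^d)Z_j\|_2\le2W$.

If $\zeta^d\ne1$, the argument of $\zeta^d$ is at least $2\pi/n$ away from zero, so $|1-\lambda^d\zeta^d|\ge1/n$. Removing these frequencies from $Z_j$ therefore changes it by at most $2n^{3/2}W$ pointwise, and leaves a function of period $d$. By (2), $Z_j(t)\le\lambda^{-t}\le1+1/(2n)$ on the full period $j\le t<j+d$. It follows that for *every* integer $t$,
$$Z_{j_0}(t)\le Z_j(t)+\sqrt n\,W\le1+\frac1{2n}+5n^{3/2}W .$$
Taking expectations gives $\varphi(t)\le1+\frac1{2n}+100n^2/\sqrt J=1+\frac1n$. ∎

*Proof of the lower bound in Theorem 2.* Take $y=\lceil C\log D\log n\rceil$ for a large constant $C$. Then $2\log y\le2\log\log m+O(\log\log n)$. If $y^2>n/2$, the claim follows from $\Gamma_\wedge\ge0$. Otherwise we use the chain above.

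Every entry of $\nu_0$ is at most $1/(n-\sigma)\le2/n$. Proposition 3 and the concavity of $H$ give $\mathrm{aff}_m\ge(1-\frac1n)\log\frac n2\ge\log n-2$.

Let $B$ be the union of the levels numbered $0$. For $t\ge1$,
$$\nu_t(B)=\sum_{p\mid t}w_p\le\frac{\log t}{\log N},\qquad u(B)=\sum_p\frac{w_p}p=\frac{O(\log y)}{\log N}.$$
Also $\lambda^t\log(t+1)\le e^{-t/D}(\log D+t/D)\le\log D+1$, and $\log N=\Omega(y)$. For $C$ large enough, we obtain $\mu_t(B)\le1/\log n$ for all $t$.

The convex hull of the orbit is an invariant, and it inherits this inequality. Fewer than $\sigma$ states lie outside $B$, so each point of the hull has entropy at most $\log2+\log\sigma+1$. Hence $\mathrm{conv}\le2\log y+2$, and the claim follows. ∎

**Remark.** All transition probabilities of this chain are positive, and its mixing time is $O(D)$. For $m=n^{O(1)}$ this is the separation announced in the introduction.

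## 5 Constructing Invariants

### 5.1 Three lemmas on stochastic matrices

The first lemma says that every chain looks periodic after polynomially many steps, even if it is still far from its limiting behavior. It is proved in Appendix A.

**Lemma 4 (Approximate periodicity).** *Let $P$ be a stochastic matrix on $S$ and $0<\theta<1$. There are a positive integer $\tau\le(n/\theta)^{O(1)}$, disjoint classes $C_i\subseteq S$, positive integers $\ell_i\le|C_i|$, and phase maps $C_i\to\mathbb Z/\ell_i$ with the following properties for all $t\ge\tau$.*

*(a) From any initial distribution, with probability at least $1-\theta$, the states at times $t$ and $t+1$ lie in the same class and the phase advances by one.*

*(b) For $s\in C_i$, we have $\|(P^{\ell_i}-1)P^t\mathbf 1_s\|\le\theta$.*

Call an eigenvalue $\lambda$ of an $n\times n$ stochastic matrix $T$ *tame* if $|1-\lambda|\le n(1-|\lambda|)$. Let $V(T)\subseteq\mathbb C^n$ be the sum of the generalized eigenspaces of the tame eigenvalues. The next two lemmas are proved in Appendix B.

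**Lemma 5 (Tame vectors).** *There is $A=O(n^4)$ such that the following hold for every $n\times n$ stochastic matrix $T$.*

*(a) For $v\in V(T)$ and $j\ge1$, we have $\|T^j(T-1)v\|\le A\|v\|/j$.*

*(b) Every real vector $v$ is within distance $O(n^7)\|(T-1)v\|$ of a real vector in $V(T)$.*

**Lemma 6 (Polygonal majorants).** *Let $T$ be a stochastic matrix of any order $n\ge1$. Let $v\in V(T)$ be real with $\|v\|\le3$, and let $0<\varepsilon\le1$. There are real vectors $u_0=v,u_1,\dots$ and integers $0=j_0<\dots<j_L$, with $L\le(2n/\varepsilon)^{O(1)}$, such that:*

- *the map $j\mapsto u_j$ is affine on each $[j_i,j_{i+1}]$, and $u_{j+1}=u_j=Tu_j$ for $j\ge j_L$;*
- *for $j_i\le j<j_{i+1}$ we have $0\le u_{j+1}-Tu_j\le e_i/h_i$, where $h_i=j_{i+1}-j_i$ and the numbers $e_i$ have sum at most $\varepsilon$.*

*In particular, $T^jv\le u_j\le T^jv+\varepsilon$ for all $j$.*

We call $f_i=u_{j_i}$ the *corners* of $v$. They satisfy $f_0=v$ and
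$$0\le\Big(1-\frac1{h_i}\Big)f_i+\frac1{h_i}f_{i+1}-Tf_i\le\frac{e_i}{h_i}\quad(i<L),\qquad Tf_L=f_L. \tag{3}$$
The corners will be the left-hand sides of our inequalities. A second application of the lemma produces right-hand sides that move with time. Write $F(z)=(\langle z,f_i\rangle)_{i=0}^L$.

**Corollary 7.** *In Lemma 6, suppose that $\|v\|\le2$, and let $\nu\ge0$ be a row vector of mass at most $1$. There is a continuous, piecewise affine, eventually constant map $\beta:[0,\infty)\to\mathbb R^{L+1}$, with $(2n/\varepsilon)^{O(1)}$ breakpoints, all of them integers, such that:*

*(i) for $z\in\Delta(S)$, $x\ge0$ and $c\in\mathbb R$, if $F(z)\le\beta(x)+c$ then $F(zT)\le\beta(x+1)+c$;*

*(ii) $\|\beta(j)-F(\nu T^j)\|\le2\varepsilon$ for all integers $j\ge0$.*

*Proof.* Let $Y$ be the chain on $\{0,\dots,L\}$ that moves from $i<L$ to $i+1$ with probability $1/h_i$, and otherwise stays put. Its eigenvalues lie in $[0,1]$, so they are all tame. Apply Lemma 6 to $Y$ and $F(\nu)$, and let $\beta$ interpolate the resulting sequence linearly. Then $Y\beta(x)\le\beta(x+1)$ for all real $x\ge0$. By (3), $F(zT)\le YF(z)$, and (i) follows.

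For (ii), we have $\|\beta(j)-Y^jF(\nu)\|\le\varepsilon$ and
$$Y^jF(\nu)-F(\nu T^j)=\sum_{a<j}Y^{j-1-a}\big(YF(\nu T^a)-F(\nu T^{a+1})\big).$$
By (3), coordinate $i<L$ of each bracket lies in $[0,e_i/h_i]$, and coordinate $L$ vanishes. The chain $Y$ spends expected time at most $h_i$ in state $i<L$. So the sum lies between $0$ and $\varepsilon$. ∎

### 5.2 Unions of polytopes

We now build an invariant that records the phase only modulo a chosen integer $Q$.

Fix $0<\varepsilon\le1$, and apply Lemma 4 with $\theta=\varepsilon n^{-c}$ for a large constant $c$. Let $\nu_i$ be the restriction of $\mu_\tau$ to $C_i$, and let $w_i$ be its mass. Define
$$\eta_Q=\sum_{i:\ \ell_i\nmid Q}w_i,\qquad \delta_Q=\max_j\sum_{i:\ \gcd(\ell_i,\ell_j)\nmid Q}w_i .$$
The first quantity is the total mass whose phase is forgotten. The second bounds the effect of forgetting on any single state.

**Proposition 8.** *For every integer $Q\ge1$, there is an invariant that is a union of $Q(n/\varepsilon)^{O(1)}$ polytopes, each given by $(n/\varepsilon)^{O(1)}$ inequalities, with the following property. For each of its points $z$, there is a time $t$ such that the positive part $(\mu_t-z)_+$ has entries at most $\delta_Q+20\varepsilon$ and sum at most $\eta_Q+21n\varepsilon$.*

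*Proof.* For $s\in C_j$, put
$$\nu^s=\sum_{i:\ \gcd(\ell_i,\ell_j)\mid Q}\nu_i,\qquad \underline\mu_t(s)=(\nu^sP^t)(s).$$
Put $\underline\mu_t(s)=0$ outside the classes. For $t\ge\tau$, the vector $\mu_{\tau+t}-\underline\mu_t$ is nonnegative. By Lemma 4(a), its entries are at most $\delta_Q+\theta$. Its sum is at most $\eta_Q+2\theta$, because each $\nu_i$ with $\ell_i\mid Q$ occurs in every $\nu^s$.

It therefore suffices to construct an invariant each of whose points lies on the orbit or satisfies $z\ge\underline\mu_t-19\varepsilon$ for some $t\ge\tau$. In the first two steps we fix $s\in C_j$ and write $\ell=\ell_j$ and $q=\gcd(\ell,Q)$.

**Step 1: $\underline\mu_t(s)$ varies slowly along residue classes modulo $q$.** By Lemma 4(a), $\nu_iP^{\ell_i}$ is within $n\theta$ in $\|\cdot\|_1$ of the restriction of $\mu_{\tau+\ell_i}$ to $C_i$. By Lemma 4(b), that restriction is within $n\theta$ of $\nu_i$. So for $t\ge\tau$, the number $(\nu_iP^t)(s)$ changes by at most $2n\theta$ when $t$ increases by $\ell_i$. By Lemma 4(b) again, it changes by at most $\theta$ when $t$ increases by $\ell$.

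If $\gcd(\ell_i,\ell)$ divides $Q$, then it divides $q$, and so $q=a\ell_i-a'\ell$ for some integers $0\le a,a'\le n$. Summing over these classes gives
$$|\underline\mu_{t+q}(s)-\underline\mu_t(s)|\le3n^3\theta\qquad(t\ge\tau).$$

By Lemmas 4(b) and 5(b), there is a real $v\in V(P^\ell)$ with $\|v+P^\tau\mathbf 1_s\|\le\varepsilon$. Put $W=Q+2n$ and $t_0=\tau+n\lceil2AW/\varepsilon\rceil$. By Lemma 5(a), increasing $t\ge t_0$ by $a\ell$, with $a\le W$, changes $P^{t-\tau}v$ by at most $\varepsilon$. It therefore changes $\underline\mu_t(s)$ by at most $3\varepsilon$. A nonnegative multiple of $q$ is a multiple of $\ell$ plus fewer than $n$ copies of $q$. Hence
$$|\underline\mu_t(s)-\underline\mu_{t'}(s)|\le4\varepsilon\quad\text{if } t,t'\ge t_0,\quad |t-t'|\le W,\quad t\equiv t'\pmod q. \tag{4}$$

**Step 2: moving thresholds.** Let $f_i$ be the corners of $v$ for $T=P^\ell$, and let $F$ be the corresponding map. With $\tau_i=\tau+j_i\ell$, we have $\|f_i+P^{\tau_i}\mathbf 1_s\|\le2\varepsilon$. For $0\le\rho<q$, let $\beta^\rho$ be given by Corollary 7 for the row vector $\nu^sP^\rho$. For real $t\ge0$ and $r\in\mathbb Z/Q$, define
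$$B(t,r)=\beta^\rho(t/\ell),\qquad\text{where }\rho=r\bmod q.$$
The coordinate $B_i(t,r)$ is a convex combination of the numbers $\beta^\rho_i(a)$ with $a\in\{\lfloor t/\ell\rfloor,\lceil t/\ell\rceil\}$. By Corollary 7(ii), each of these is within $4\varepsilon$ of $-\underline\mu_{\tau_i+\rho+a\ell}(s)$. So (4) gives
$$|B_i(t,r)+\underline\mu_{\tau_i+t'}(s)|\le8\varepsilon \tag{5}$$
whenever $t,t'\ge t_0+n$ and $t'$ is an integer with $t'\equiv r\pmod Q$ and $|t'-t|\le Q$.

**Step 3: the invariant.** Put $t_1=t_0+n+\tau$. For real $t\ge t_1$ and $r\in\mathbb Z/Q$, let $J(t,r)$ be the set of $z\in\Delta(S)$ that satisfy the following for every state $s$ in a class, with $\ell$, $F$ and $B$ depending on $s$:
$$F(zP^a)\le B(t+a,\,r+a)+10\varepsilon\qquad(0\le a<\ell), \tag{6}$$
$$-(zP^a)(s)\le B_0(t+a-\tau,\,r+a-\tau)+11\varepsilon\qquad(0\le a<\tau). \tag{7}$$
Let $I$ be the union of all the sets $J(t,r)$ and of the points $\mu_t$ with $t<\tau+t_1$.

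*Initialization.* By (5) and $\mu_{\tau+t}\ge\underline\mu_t$, the point $\mu_{\tau+t_1}$ lies in $J(t_1,t_1)$.

*Induction.* To show $J(t,r)P\subseteq J(t+1,r+1)$, we only need (6) for $a=\ell$ and (7) for $a=\tau$. Both follow from (6) for $a=0$. The first uses Corollary 7(i) and $q\mid\ell$. The second uses $-P^\tau\mathbf 1_s\le f_0+\varepsilon$.

*Safety.* Given $z\in J(t,r)$, let $t'\in[t,t+Q)$ be the integer congruent to $r$ modulo $Q$. This choice does not depend on $s$. By (7) for $a=0$ and (5), we have $z\ge\underline\mu_{t'}-19\varepsilon$.

*Size.* For fixed $r$, the half-line $[t_1,\infty)$ splits into $(n/\varepsilon)^{O(1)}$ closed intervals on which all right-hand sides are affine in $t$. On each interval, Fourier–Motzkin elimination of the single variable $t$ describes $\bigcup_tJ(t,r)$ by $(n/\varepsilon)^{O(1)}$ inequalities. The initial points contribute $\tau+t_1\le Q(n/\varepsilon)^{O(1)}$ further pieces. ∎

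The following computation turns this guarantee into an entropy bound.

**Observation 9.** *Let $\mu,z\in\Delta(S)$, and suppose that $(\mu-z)_+$ has sum $d>0$ and entries at most $\delta$. With $h$ denoting binary entropy,*
$$H(z)-H(\mu)\le d\log(n\delta/d)+h(d)\le d\log(n\delta)+2 .$$

*Proof.* Write $\mu=(1-d)c+da$ and $z=(1-d)c+db$ with distributions $a,b,c$, where $da=(\mu-z)_+$. Concavity gives $H(\mu)\ge(1-d)H(c)+d\log(d/\delta)$. The upper bound on the entropy of a mixture gives $H(z)\le(1-d)H(c)+d\log n+h(d)$. ∎

*Proof of the upper bounds in Theorem 1.* For the last assertion, take $Q=\operatorname{lcm}_i\ell_i\le g(n)$, so that $\eta_Q=0$. Apply Proposition 8 with accuracy $(\varepsilon/n)^{C'}$ for a large constant $C'$, and then Observation 9 with $\delta=1$.

For the main estimate, we may assume $k\le g(n)$ by monotonicity. If $\kappa\le\log^2n$, the invariant $\Delta(S)$ suffices. Otherwise take $\varepsilon=n^{-2}$, so that Proposition 8 uses $Qn^{O(1)}$ pieces. We choose $Q$ in two stages.

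**Making $\delta_Q$ small.** Let $\kappa_1=\frac12\min\{\kappa,\sqrt n/\log n\}$ and $\delta_0=(\log_2n)(\log n)/\kappa_1$. Call a prime *popular* if the classes whose period it divides have total mass greater than $\delta_0$. Each period has at most $\log_2n$ prime factors, so there are at most $(\log_2n)/\delta_0$ popular primes. Let $Q_1$ be the product of their largest powers not exceeding $n$. Then $\log Q_1\le\kappa_1$.

If $Q_1\mid Q$ and $\gcd(\ell_i,\ell_j)\nmid Q$, then $\ell_i$ is divisible by an unpopular prime factor of $\ell_j$. Hence $\delta_Q\le\delta_0\log_2n$. The number $\delta=\delta_0\log_2n+20\varepsilon$ satisfies
$$0\le\log(n\delta)\le\log(n/\kappa)+O(\log\log n). \tag{8}$$

**Making $\eta_Q$ small.** We claim that some multiple $Q$ of $Q_1$ gives at most $k$ pieces and satisfies
$$\eta_Q\le1-\frac\kappa{\log g(n)}+O\Big(\frac{\log\log n}{\log n}\Big). \tag{9}$$
If $\kappa\le\sqrt{n/\log n}$, then $Q=Q_1$ works, since $\eta_Q\le1$.

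Otherwise put $y_-=\sqrt n/\log n$ and $y_+=\sqrt n\log^2n$. Let $Q_0$ be the least common multiple of all $\ell_i>y_+$ and of all prime powers $p^a\le n$ with $p\le y_-$. Each list has $O(\sqrt n/\log^2n)$ maximal entries under divisibility, so $\log Q_0=O(\sqrt n/\log n)$.

A period $\ell_i\nmid Q_0$ is at most $y_+<y_-^2$. It therefore has exactly one prime factor $p>y_-$, and it divides $pQ_0$. Call $p$ the *label* of the class. The product of the distinct labels is at most $g(n)$, so there are at most $\log g(n)/\log y_-$ of them.

Order the labels by the total mass of their classes. Let $Q$ be $Q_0Q_1$ times the $b$ heaviest labels, or times all labels if there are fewer. The budget of $k$ pieces allows
$$b\ge\frac{\kappa-O(\sqrt n/\log n)}{\log y_+}.$$
Then $\eta_Q\le\max\{0,\,1-b\log y_-/\log g(n)\}$, which gives (9).

By Proposition 8 and Observation 9, every point of the resulting invariant has entropy at most $\mathrm{opt}+(\eta_Q+21/n)\log(n\delta)+2$. Substituting (8) and (9) completes the proof. ∎

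### 5.3 Affine invariants

For a single polytope we use a different saving. A lower bound on the mass of $r$ states can be certified using periods whose product is roughly $e^{\sqrt r}$, up to logarithmic factors in the exponent.

**Proposition 10.** *Let $0<\varepsilon\le1$, and let $y\ge1$ be an integer. Suppose that $d\in[0,1]^S$ has at most $\varepsilon y^2$ nonzero entries, and that $\langle\mu_t,d\rangle\ge b$ for all $t$. Then some affine invariant of size $(n^y/\varepsilon)^{O(1)}$ implies $\langle z,d\rangle\ge b-6\varepsilon$.*

*Proof.* Apply Lemma 4 with $\theta=\varepsilon n^{-2y-c}$ for a large constant $c$. Fewer than $y$ classes contain more than $\varepsilon y$ states from the support of $d$. Let $Q\le n^{2y}$ be the least common multiple of their periods and of all prime powers $p^a\le n$ with $p\le y$.

Let $d'$ be the restriction of $d$ to the classes with $\ell_i\mid Q$. Lemma 4(b) gives
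$$\|(P^Q-1)P^td'\|\le nQ\theta\qquad(t\ge\tau). \tag{10}$$

We first show that little is lost by replacing $d$ with $d'$. Fix $t\ge\tau$, and observe the chain at the $n$ times $t+jQ$ with $0\le j<n$. With probability at least $1-nQ\theta$, it remains in one class $C_i$ throughout this interval and advances its phase at every step.

If $\ell_i\mid Q$, then $d-d'$ vanishes on this class. Otherwise $r_i=\ell_i/\gcd(\ell_i,Q)$ exceeds $1$ and has no prime factor up to $y$, so $r_i>y$. Each state is then observed at most $\lceil n/r_i\rceil\le2n/y$ times, and at most $\varepsilon y$ states of $C_i$ lie in the support of $d$. In both cases the observed average of $d-d'$ is at most $2\varepsilon$. Together with (10), this gives
$$b\le\frac1n\sum_{j<n}\langle\mu_{t+jQ},d\rangle\le\langle\mu_t,d'\rangle+2\varepsilon+2n^2Q\theta\le\langle\mu_t,d'\rangle+3\varepsilon .$$

By (10) and Lemma 5(b), there is a real $v\in V(P^Q)$ with $\|v+P^\tau d'\|\le\varepsilon$. Thus $\langle\mu_t,v\rangle\le-b+4\varepsilon$ for all $t\ge0$. Let $f_i$ be the corners of $v$ for $T=P^Q$, and impose
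$$\langle z,P^af_i\rangle\le-b+5\varepsilon\quad(0\le a<Q,\ 0\le i\le L),\qquad \langle z,P^ad\rangle\ge b-6\varepsilon\quad(0\le a<\tau).$$
These inequalities hold at $\mu_0$, because $f_i\le T^{j_i}v+\varepsilon$. The first family extends to $a=Q$ by (3). The second extends to $a=\tau$, because $P^\tau d\ge P^\tau d'\ge-f_0-\varepsilon$. So they define an invariant, and it has the stated size. ∎

*Proof of the upper bound in Theorem 2.* We begin with the standard optimality condition for maximum entropy (see [Top79]). Let $p$ maximize $H$ on the closed convex hull of the orbit, so that $H(p)=\mathrm{conv}$. The derivative of $H$ at $p$ in the direction of $\mu_t$ is nonpositive. This forces $\operatorname{supp}\mu_t\subseteq\operatorname{supp}p$ and $\langle\mu_t,-\log p\rangle\le\mathrm{conv}$.

Define $c(s)=-\log\big(\frac12p(s)+\frac1{2n}\big)$. Then $0\le c\le\log 2n$ and $\langle\mu_t,c\rangle\le\mathrm{conv}+1$. By Gibbs' inequality, $H(z)\le\langle z,c\rangle$ for all $z\in\Delta(S)$.

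Put $\varepsilon=1/\log n$ and $y=\lfloor\log m/(C\log n)\rfloor$, with $C$ large enough that the invariant of Proposition 10 has size at most $m$ when $y\ge1$. Let $r=\min\{n,\varepsilon y^2\}$. If $r\le1$, then $\log\log m=O(\log\log n)$, and the trivial bound $\log n$ suffices.

Otherwise let $d=(\log r-c)_+/\log n$. Since $e^{-c}$ is a distribution, $d$ has fewer than $r$ nonzero entries. Moreover,
$$\log r-d\log n\le c\le\log2n-d\log n .$$
The left inequality gives $\langle\mu_t,d\rangle\log n\ge\log r-\mathrm{conv}-1$. Apply Proposition 10. On the resulting invariant, the right inequality gives
$$H(z)\le\log2n-\langle z,d\rangle\log n\le\mathrm{conv}+\log(n/r)+8 .$$
Finally, $\log(n/r)\le\max\{0,\log n-2\log\log m\}+O(\log\log n)$. ∎

## 6 Conclusion

We determined two template gaps for memoryless entropy control, each up to an additive $O(\log\log n)$. In the worst case, templates of polynomial size lose almost the whole range of the entropy. Larger templates recover it at different rates: the affine gap closes gradually, whereas the gap for unions is still about $\frac12\log n$ at size $e^{\sqrt n}$ and then collapses.

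Our results concern the existence of certificates, and we have not bounded the bit length of their coefficients. It remains open whether the error terms can be reduced to constants, and what the gap is for arbitrary Boolean combinations of $m$ linear inequalities.

## References

- [AAGT15] M. Agrawal, S. Akshay, B. Genest, P. S. Thiagarajan. Approximate verification of the symbolic dynamics of Markov chains. *J. ACM* 62, 2015.
- [ACMŽ23] S. Akshay, K. Chatterjee, T. Meggendorfer, Đ. Žikelić. MDPs as distribution transformers: affine invariant synthesis for safety objectives. CAV 2023. arXiv:2305.16796.
- [AGNS26] S. Akshay, R. Goyal, A. Neeraje, P. Srivastava. Entropy objectives in Markov decision processes. arXiv:2606.21726.
- [BF04] L. Benvenuti, L. Farina. A tutorial on the positive realization problem. *IEEE Trans. Automat. Control* 49, 2004.
- [Chr86] M. Chrobak. Finite automata and unary languages. *Theoret. Comput. Sci.* 47, 1986.
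- [DD46] N. Dmitriev, E. Dynkin. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.* 10, 1946.
- [JA19] D. Janak, B. Açıkmeşe. Maximal invariant set computation and design for Markov chains. arXiv:1905.00947.
- [KLRT26] S. Krishna, D. Latha, D. Reji, A. Trivedi. Stochastic games with distributional entropy objectives. arXiv:2611.18470.
- [KS78] R. B. Kellogg, A. B. Stephens. Complex eigenvalues of a non-negative matrix with a specified graph. *Linear Algebra Appl.* 20, 1978.
- [Lan03] E. Landau. Über die Maximalordnung der Permutationen gegebenen Grades. *Arch. Math. Phys.* 5, 1903.
- [Lyu99] Yu. Lyubich. Spectral localization, power boundedness and invariant subspaces under Ritt's type condition. *Studia Math.* 134, 1999.
- [Mon26] D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146.
- [NZ99] B. Nagy, J. Zemánek. A resolvent condition implying power boundedness. *Studia Math.* 134, 1999.
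- [OK23] H. R. Ossareh, I. Kolmanovsky. On complexity bounds for the maximal admissible set of linear time-invariant systems. arXiv:2302.02246.
- [Sze14] O. Szehr. Eigenvalue estimates for the resolvent of a non-normal matrix. *J. Spectr. Theory* 4, 2014. arXiv:1305.7208.
- [Top79] F. Topsøe. Information-theoretical optimization techniques. *Kybernetika* 15, 1979.
- [Wie50] H. Wielandt. Unzerlegbare, nicht negative Matrizen. *Math. Z.* 52, 1950.

## Appendix A. Approximate periodicity

*Proof of Lemma 4.* Let $\tau\ge2n$ be chosen below, and put $\xi=n\sqrt{n/\tau}$. For each state $s$, define a vector $a_s$ in the Euclidean space indexed by $S\times\{0,\dots,\tau-1\}$ by
$$a_s(x,t)=P^t(x,s)/\sqrt\tau .$$
Let $\alpha_s=\|a_s\|_2\in(0,\sqrt n]$ and $\hat a_s=a_s/\alpha_s$. Since $\|P^t\mathbf 1_s\|$ is nonincreasing in $t$,
$$\|P^t\mathbf 1_s\|\le\alpha_s\qquad(t\ge\tau). \tag{11}$$

Let $U$ be the isometry $(Ua)(x,t)=a(x,(t+1)\bmod\tau)$. Then
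$$Ua_{s'}=\sum_sP(s,s')a_s+e_{s'},$$
where $e_{s'}$ is supported on $t=\tau-1$ and $\sum_{s'}\|e_{s'}\|_2\le\xi$.

Define the flow $\Phi(s,s')=\alpha_sP(s,s')$, and extend it additively to pairs of sets. Take norms in the last identity and sum over $s'$ in a set $X\subseteq S$. This gives
$$\Phi(X,S\setminus X)\le\Phi(S\setminus X,X)+\xi. \tag{12}$$
Taking inner products with $U\hat a_{s'}$ instead, and summing over all $s'$, gives
$$\sum_{s,s'}\Phi(s,s')\,\|\hat a_s-U\hat a_{s'}\|_2^2=2\sum_{s'}\langle e_{s'},U\hat a_{s'}\rangle\le2\xi. \tag{13}$$

Call an edge *heavy* if its flow is at least $\omega=\theta/(2n^4)$, and require $\xi\le\omega$. The classes $C_i$ are those strongly connected components of the heavy graph that contain a cycle. Let $\ell_i$ be their periods, and define the phases by their cyclic decompositions.

(a) Consider a heavy edge $(s,s')$ between different components. Let $X$ be the set of states that can reach $s$ along heavy edges, including $s$ itself. No heavy edge enters $X$, and $s'\notin X$. By (12), $\Phi(s,s')\le n^2\omega+\xi\le2n^2\omega$.

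So every edge, other than a heavy edge within a class, has flow at most $2n^2\omega$. By (11), the probability of using one of these edges at a time $t\ge\tau$ is at most $2n^4\omega=\theta$.

(b) By (13), every heavy edge satisfies $\|\hat a_s-U\hat a_{s'}\|_2\le\sqrt{2\xi/\omega}$. Let $s\in C_i$ and $\ell=\ell_i$. Wielandt's theorem [Wie50] states that a primitive matrix of order $r$ has positive powers from exponent $(r-1)^2+1$ onwards. Apply it to the heavy $\ell$-step walks between states of $C_i$ with the phase of $s$. It yields closed heavy walks through $s$ of lengths $\ell n^2$ and $\ell(n^2+1)$. Following both walks gives
$$\|U^\ell a_s-a_s\|_2\le3n^3\sqrt n\,\sqrt{2\xi/\omega}.$$

For $t<\tau-\ell$, the coordinates $(\cdot,t)$ of $U^\ell a_s-a_s$ form the vector $(P^\ell-1)P^t\mathbf 1_s/\sqrt\tau$. Its supremum norm is nonincreasing in $t$, and $\tau-\ell\ge\tau/2$. Therefore
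$$\|(P^\ell-1)P^t\mathbf 1_s\|\le6n^4\sqrt{\xi/\omega}\qquad(t\ge\tau).$$
Some $\tau\le(n/\theta)^{O(1)}$ makes this at most $\theta$ and ensures $\xi\le\omega$. ∎

## Appendix B. Tame subspaces

Both remaining lemmas rest on one estimate.

**Lemma 11.** *There is $A=O(n^4)$, with $A\ge1$, for which the following holds. Let $T$ be an operator of norm at most $1$ on a complex normed space of dimension at most $n$. Suppose that $0<\rho\le2$ and that all eigenvalues satisfy $|1-\lambda|\le\min\{\rho,\,n(1-|\lambda|)\}$. Then for all integers $t\ge0$,*
$$\|T^t(T-1)\|\le\frac A{t+1/\rho},\qquad \|T^t(T-1)^2\|\le\frac{9A^2}{(t+1/\rho)^2}.$$

*Proof.* Let $R(z)=(z-T)^{-1}$. Suppose that $r>1$, that $z$ is not an eigenvalue, and that $r-\max\{|z|,|\lambda|\}\le|z-\lambda|/n$ for all eigenvalues $\lambda$. We claim that
$$\|R(z)\|\le e^4/(r-1). \tag{14}$$
For $|z|\ge r$, the Neumann series gives the bound $1/(r-1)$.

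For $|z|<r$, put $b_\lambda(z)=r(z-\lambda)/(r^2-\bar\lambda z)$. The function $R\prod_\lambda b_\lambda$, with eigenvalues counted with multiplicity, is holomorphic on the closed disc of radius $r$. Its norm is at most $1/(r-1)$ on the boundary, and hence inside. Moreover,
$$|b_\lambda(z)|^{-2}=1+\frac{(r^2-|z|^2)(r^2-|\lambda|^2)}{r^2|z-\lambda|^2}\le1+\frac{4(r-|z|)(r-|\lambda|)}{|z-\lambda|^2}\le1+\frac8n .$$
The last step holds because the smaller of $r-|z|$ and $r-|\lambda|$ is at most $|z-\lambda|/n$, and the larger is at most $2|z-\lambda|$. This proves (14).

First use (14) with $r=1+\rho$ on the circle $|z-1|=(2n+1)\rho$. Cauchy's formula $T-1=\frac1{2\pi i}\oint(z-1)R(z)\,dz$ gives $\|T-1\|=O(n^2\rho)$.

Next let $|z|>1$. Each eigenvalue satisfies $|z-1|\le|z-\lambda|+n(1-|\lambda|)\le(n+1)|z-\lambda|$. Using (14) with $r=1+\min_\lambda|z-\lambda|/n$, we get $\|R(z)\|\le M/|z-1|$, where $M=e^4n(n+1)$. For $t\ge1$, Cauchy's formula for the second derivative gives
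$$\binom{t+2}2T^t(T-1)=\frac1{2\pi i}\oint_{|z|=1+1/t}z^{t+2}R(z)^2\big((z-1)R(z)-1\big)\,dz .$$
The last factor has norm at most $M+1$. On this circle $\|R(z)\|\le\min\{t,M/|z-1|\}$, so $\oint\|R(z)\|^2|dz|=O(Mt)$. Hence $\|T^t(T-1)\|=O(M^2/t)$.

These two bounds together give the first inequality. The second follows by applying the first at $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$, since $\lfloor t/2\rfloor+1/\rho\ge(t+1/\rho)/3$. ∎

*Proof of Lemma 5.* Part (a) is Lemma 11 on $V(T)$ with $\rho=2$.

For (b), we use a theorem of Dmitriev and Dynkin [DD46] (see also [KS78]): every eigenvalue $\lambda$ of a stochastic matrix of order $n\ge2$ satisfies $1-\operatorname{Re}\lambda\ge|1-\lambda|\sin(\pi/n)$. With $w=1-\lambda$, this gives $\operatorname{Re}w\ge2|w|/n$. If also $|w|^2\le\operatorname{Re}w$, then
$$|\lambda|^2\le1-\operatorname{Re}w\le(1-|w|/n)^2,$$
so $\lambda$ is tame. The extra condition holds when $|w|\le2/n$. It also holds for every eigenvalue of $\tilde T=(1+T)/2$, since these satisfy $|w-\frac12|\le\frac12$.

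Put $j=\lceil An^2\rceil$. For each non-tame eigenvalue $\lambda$ of $T$, counted with multiplicity, define
$$G_\lambda=\tilde T^j\,\frac{T-\lambda}{1-\lambda}=\tilde T^j\Big(1+\frac{T-1}{1-\lambda}\Big).$$
We have $|1-\lambda|>2/n$, and part (a) for $\tilde T$ gives $\|\tilde T^j(T-1)\|\le2A/j$. Therefore
$$\|G_\lambda\|\le1+\frac1n,\qquad \|G_\lambda v-v\|\le\frac{j+n}2\,\|(T-1)v\| .$$
The vector $\big(\prod_\lambda G_\lambda\big)v$ lies in $V(T)$. It is real, because the non-tame eigenvalues are closed under conjugation. By telescoping, it is within $en(j+n)\|(T-1)v\|/2$ of $v$. ∎

*Proof of Lemma 6.* We first construct a piecewise affine sequence $(w_j)$ of complex vectors, with $w_0=v$. The *defect* of a segment is the maximum of $\|w_{j+1}-Tw_j\|$ over its steps. Its *cost* is its length times its defect. We keep the total cost at most $\varepsilon/2$.

List the tame eigenvalues other than $1$, with multiplicity, as $\lambda_1,\lambda_2,\dots$, in nonincreasing order of distance from $1$. Let $V_a$ be the image of $V(T)$ under $\prod_{b<a}(T-\lambda_b)$. This subspace is invariant under $T$, and its eigenvalues lie within $\rho=|1-\lambda_a|$ of $1$. Set
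$$\Lambda=16An/\varepsilon,\qquad \eta=\varepsilon/(1296\,nA^2\log\Lambda).$$
Stage $a$ starts from a vector $w\in V_a$ with $\|w\|\le4$, and has two parts.

**Following the orbit.** Start with $t=0$. Join $x=T^tw$ to $T^hx$ by an affine segment of length $h=\lceil\eta(t+1/\rho)\rceil$, and increase $t$ by $h$. Repeat until $t+1/\rho\ge\Lambda/\rho$. This takes at most $3(\log\Lambda)/\eta$ segments.

At step $b\in\{0,\dots,h-1\}$ of such a segment, the error vector is
$$\frac{T^h-1}hx-(T-1)x-\frac bh(T-1)(T^h-1)x .$$
Its norm is at most $\big(\frac{h-1}2+b\big)\|(T-1)^2x\|$. By Lemma 11 on $V_a$, the cost of the segment is at most $3(h-1)^2\|(T-1)^2x\|\le108A^2\eta^2$. So this part costs at most $\varepsilon/(4n)$ in total.

**Removing an eigenvalue.** From the last vertex $x$, take one step to
$$T\Big(x+\frac{(T-1)x}{1-\lambda_a}\Big)\in V_{a+1}.$$
By Lemma 11, this step costs at most $\|(T-1)x\|/\rho\le4A/\Lambda=\varepsilon/(4n)$. Only these steps can increase the norm of a vertex, and each does so by at most its cost. So the bound $\|w\|\le4$ is maintained.

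There are at most $n$ stages, and they end in the generalized eigenspace of $1$. Since $T$ is power bounded, the final vector is fixed by $T$, and we continue the sequence as a constant. The total cost is at most $\varepsilon/2$, and the number of segments is $O(n(\log\Lambda)/\eta)\le(2n/\varepsilon)^{O(1)}$.

Let $d_j$ be the defect of the segment containing step $j$, with $d_j=0$ on the constant tail. Put $u_j=\operatorname{Re}w_j+\sum_{b<j}d_b$. This sequence is affine on the same segments and satisfies $0\le u_{j+1}-Tu_j\le2d_j$. Taking $e_i$ to be twice the cost of segment $i$ gives the two listed properties. The final assertion of the lemma follows by summing these inequalities after applying powers of $T$. ∎
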